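# Simple Proofs For Sparse Random Projections And Margin-constrained Random Projections

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a simpler proof of Theorem 1 in Li, Hastie and Church (2006), the Johnson-Lindenstrauss (JL) embedding bound for normal and sparse random projections with the constants of Achlioptas. The usual proof compares the upper tail with the normal case and needs a different argument for the lower tail. We show that if the squared projection is *centered* first, a single moment comparison gives both tails, with no loss in the constants.

Centering also shortens those authors' analysis of the maximum likelihood estimator of inner products. Its bias, second-order variance and third moment follow from one identity, without likelihood asymptotics.

**Keywords:** Random Projections, JL-embedding, Central Moments, Maximum Likelihood

## 1. Introduction

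Random projections replace $n$ points $u_1,\dots,u_n\in\mathbb R^D$ by shorter vectors with nearly the same pairwise distances. One draws a matrix $\mathbf R\in\mathbb R^{D\times k}$ of i.i.d. copies of a random variable $r$ and stores

$$v_i=\frac1{\sqrt k}\mathbf R^{\mathrm T}u_i\in\mathbb R^k .$$

*Normal random projections* use $r\sim N(0,1)$. *Sparse random projections* use

$$\mathbf{Pr}(r=\sqrt s)=\mathbf{Pr}(r=-\sqrt s)=\frac1{2s},\qquad \mathbf{Pr}(r=0)=1-\frac1s. \tag{1}$$

Li, Hastie and Church (2006), henceforth LHC, state one theorem, which they attribute to Achlioptas (2003). It says that normal entries, and the entries (1) with $s=1$ or $s=3$, preserve all distances once $k$ exceeds an explicit multiple of $\log n$. This theorem is our main subject. We also treat the principal estimation result of LHC, their Lemma 4.

### 1.1 Our Simplifications

Let $X=\sum_i x_ir_i$ be one projection of a unit vector $x$. The even moments of $X$ are at most the normal ones, which bounds $\mathrm E\,e^{tX^2}$ for $t>0$. For $t<0$ the series alternates, and taking absolute values spoils even its linear term. This is why the lower tail usually gets a proof of its own.

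We compare the moments of $X^2-1$ instead. The linear term is now zero and the quadratic term is nonnegative, so absolute values cost nothing before order $t^3$. The theorem leaves exactly enough room for that cost.

### 1.2 Earlier Proofs And Ideas

Termwise comparison with normal moments is familiar from Khintchine's inequality. Achlioptas (2003) and LHC (Appendix E) apply it to uncentered moments. Its use for centered quadratic forms goes back to Hanson and Wright (1971), with unspecified constants.

For $\pm1$ entries the diagonal part of $X^2-1$ vanishes. In that case Skorski and Temperoni (2023) obtain domination of the central moments through Schur-concavity. Skorski (2024) also treats both tails of an off-diagonal form through its moments. Our observation is that the diagonal part can be kept, and that a few lines then give the comparison with constant exactly one, including for $s=3$.

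Dasgupta and Gupta (2003) gave an elementary proof of the JL lemma, and Matoušek (2008) treated subgaussian entries with unspecified constants. The simplest proof we know for sparse entries with the right leading constant is that of Garivier and Pilliat (2025), reviewed in Section 2.3.

The sharp Hanson-Wright inequality of Skórski (2026) handles both tails for far more general quadratic forms. Its proof is much longer. Here it gives the exponent $\epsilon^2/4-\epsilon^3/4+O(\epsilon^4)$, which is slightly weaker than Theorem 1.

### 1.3 Paper Organization

Section 2 states the theorem and recalls its usual proof. Section 3 lists our contributions. Section 4 presents the moment comparison, and Section 5 treats the estimator with known margins. The proofs follow the references. Appendices A and B contain the whole proof of Theorem 1.

## 2. Some Known Results On Random Projections

As in LHC, write

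$$m_1=\|u_1\|^2,\qquad m_2=\|u_2\|^2,\qquad a=u_1^{\mathrm T}u_2,\qquad d=\|u_1-u_2\|^2 .$$

We assume $d>0$, since equal points have equal projections.

### 2.1 Moments

Let $Z\sim N(0,1)$ and $\mu_p=\mathrm E(Z^2-1)^p$. The normal integral gives

$$M(t):=\mathrm E\,e^{t(Z^2-1)}=\frac{e^{-t}}{\sqrt{1-2t}},\qquad t<\tfrac12 . \tag{2}$$

We also write $I(z)=\frac12\left(z-\log(1+z)\right)$ for $z>-1$.

### 2.2 The JL-embedding Bound

**Theorem 1 (Achlioptas, 2003; LHC, Theorem 1)** *Let $0<\epsilon<1$ and $\gamma>0$. For normal entries,*

$$\mathbf{Pr}\left(\left|\|v_1-v_2\|^2-d\right|\ge\epsilon d\right)\le e^{-kI(\epsilon)}+e^{-kI(-\epsilon)}. \tag{3}$$

*For normal entries, and for the entries (1) with $s=1$ or $s=3$,*

$$\mathbf{Pr}\left(\left|\|v_1-v_2\|^2-d\right|\ge\epsilon d\right)\le 2\exp\left(-\frac k4\epsilon^2+\frac k6\epsilon^3\right). \tag{4}$$

*In all three cases, if*

$$k\ge k_0=\frac{4+2\gamma}{\epsilon^2/2-\epsilon^3/3}\log n, \tag{5}$$

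*then, with probability at least $1-n^{-\gamma}$, all pairs $i,j$ satisfy*

$$(1-\epsilon)\|u_i-u_j\|^2\le\|v_i-v_j\|^2\le(1+\epsilon)\|u_i-u_j\|^2 .$$

**Remark** The wording in LHC can be read as asserting (3) for sparse entries too. That assertion is false. Take $k=1$, with $u_1-u_2=(1,1)$ if $s=1$ and $u_1-u_2=(1,0)$ if $s=3$. Then $\|v_1-v_2\|^2/d$ lies in $\{0,2\}$ or $\{0,3\}$, respectively. The left side of (3) equals $1$, while the right side tends to $\sqrt{2/e}<1$ as $\epsilon\to1$. We have therefore stated (3) for normal entries only. The sparse statements (4) and (5) are those of Achlioptas.

### 2.3 The Usual Proof

The proof in Garivier and Pilliat (2025) has two halves.

- *Upper tail.* Compare power series to get $\mathrm E\,e^{tr}\le e^{t^2/2}$, and multiply to get the same bound for $X$. Introduce an auxiliary normal variable to deduce $\mathrm E\,e^{tX^2}\le(1-2t)^{-1/2}$. Apply the Chernoff bound.
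- *Lower tail.* Extract $\mathrm E X^4\le3$ from the subgaussian bound. Deduce $\mathrm E\,e^{-tX^2}\le1-t+\frac32t^2$ from a Taylor inequality. Apply the Chernoff bound with another parameter, and estimate the new exponent.

The second half follows the approach of Achlioptas. It cannot be replaced by $\mathrm E\,e^{-tX^2}\le\mathrm E\,e^{-tZ^2}$, which Garivier and Pilliat note is false for $s=3$.

## 3. Summary Of Our Contributions

### 3.1 General Random Projections

We prove Theorem 1 from (2), a polynomial expansion and Markov's inequality. The second half of the usual proof disappears, and the first needs neither the subgaussian bound nor the auxiliary variable. One Chernoff parameter gives both tails in (4), each with the better exponent $I(\epsilon)$.

### 3.2 Normal Random Projections

We reprove LHC's Lemma 4 without Fisher information or general formulas for the moments of maximum likelihood estimators. The proof controls all remainders and applies to every real root of the likelihood equation. We also improve their general bound on the probability of multiple roots.

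We do not revisit the limit results of LHC for very sparse projections, which are direct applications of the Lindeberg and Berry-Esseen theorems.

## 4. General Random Projections Using Central Moments

In this section we assume that

$$r\sim N(0,1),\qquad\text{or}\qquad r\text{ is symmetric about zero with }\ \mathrm E\,r^2=1\ \text{ and }\ r^2\le3. \tag{6}$$

This includes (1) for all $1\le s\le3$, as well as the standardized continuous and equally spaced discrete uniform distributions.

### 4.1 Moments

The comparison is the following lemma, proved in Appendix A.

**Lemma 2** *Let $r_1,\dots,r_D$ be i.i.d. and satisfy (6). For a unit vector $x\in\mathbb R^D$, put $W=\left(\sum_ix_ir_i\right)^2-1$. Then*

$$|\mathrm E\,W^p|\le\mu_p\qquad\text{for every integer }p\ge0 .$$

**Remark** The constant $3$ in (6) cannot be increased. For the entries (1) and a coordinate vector $x$, we have $\mathrm E\,W^2=s-1$, whereas $\mu_2=2$. We make no such claim for arbitrary subgaussian entries, which lie outside Theorem 1 and are covered by the argument of Section 2.3.

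### 4.2 Tail Bounds

Summing the exponential series gives the next lemma. Appendix B proves it and deduces Theorem 1.

**Lemma 3** *Under (6), for every $\epsilon>0$ and either choice of sign,*

$$\mathbf{Pr}\left(\pm\left(\|v_1-v_2\|^2-d\right)\ge\epsilon d\right)\le e^{-kI(\epsilon)} .$$

## 5. Normal Random Projections With Known Margins

This section is not needed for Theorem 1. Let $r\sim N(0,1)$, suppose that $m_1$ and $m_2$ are known, and assume $a^2<m_1m_2$. Put

$$\rho=\frac a{\sqrt{m_1m_2}},\qquad P=\frac{v_1^{\mathrm T}v_2}{\sqrt{m_1m_2}},\qquad Q=\frac{\|v_1\|^2}{m_1}+\frac{\|v_2\|^2}{m_2}.$$

### 5.1 The Likelihood Equation

In these units, the cubic equation of LHC is $\theta^3-P\theta^2+(Q-1)\theta-P=0$. Division by $1+\theta^2$ turns it into

$$\theta=P-(Q-2)\,h(\theta),\qquad h(\theta)=\frac\theta{1+\theta^2}. \tag{7}$$

Kang et al. (2026) use this control variate form as an iteration for computing the estimator. We use it for the analysis, because $h$ and its derivatives are bounded on the whole line. Our other two devices, passing to sums and differences and expanding by repeated substitution, are classical.

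The following lemma is proved in Appendix C.

**Lemma 4** *The maximum likelihood estimator of $a$ is $\sqrt{m_1m_2}$ times a real root of (7). Moreover,*

$$\mathbf{Pr}(\text{multiple real roots})\le e^{-kI(-1/2)}+e^{-kI(4)}\le e^{-0.096k}+e^{-1.19k}.$$

The corresponding bound in LHC (Lemma 3) is $e^{-0.0085k}+e^{-0.0966k}$.

### 5.2 Asymptotic Moments

The next lemma contains LHC's Lemma 4 and is proved in Appendix D.

**Lemma 5** *Let $\hat\theta$ be any measurable choice of a real root of (7), and put*

$$\hat a=\sqrt{m_1m_2}\,\hat\theta,\qquad \sigma^2=\frac{(m_1m_2-a^2)^2}{m_1m_2+a^2}.$$

*As $k\to\infty$, $\sqrt k(\hat a-a)$ converges in distribution to $N(0,\sigma^2)$, and*

$$\begin{aligned}
\mathrm E(\hat a-a)&=O(k^{-2}),\\
\mathrm{Var}(\hat a)&=\frac{\sigma^2}k+\frac{4m_1m_2(m_1m_2-a^2)^4}{k^2(m_1m_2+a^2)^4}+O(k^{-3}),\\
\mathrm E(\hat a-a)^3&=-\frac{2a(3m_1m_2+a^2)(m_1m_2-a^2)^3}{k^2(m_1m_2+a^2)^3}+O(k^{-3}).
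\end{aligned}$$

*Also, $\sigma^2\le\min\left\{m_1m_2+a^2,\ \tfrac12(m_1+m_2-2a)^2\right\}$.*

**Remark** The two quantities in the minimum are $k$ times the variances of LHC's margin-free and simple margin estimators. Since any real root is allowed, the expansions do not depend on how multiple roots are resolved.

## 6. Conclusion

The central moments of a squared sparse projection with $s\le3$ are dominated in absolute value by those of a squared normal variable. This one fact gives the JL-embedding bound with Achlioptas's constants, with no separate argument for the lower tail. For normal projections with known margins, centering reduces the analysis of the maximum likelihood estimator to the moments of two uncorrelated averages.

## Appendix A. Proof of Lemma 2

By (2), for $|t|<\frac12$,

$$\sum_{p\ge0}\mu_p\frac{t^p}{p!}=\exp\left(\sum_{p\ge2}\frac{2^{p-1}t^p}{p}\right).$$

The inner series has nonnegative coefficients, so each coefficient of its exponential is at least as large. Hence $\mu_p\ge2^{p-1}$ for $p\ge2$, while $\mu_0=1$ and $\mu_1=0$.

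For normal entries, $W$ is distributed as $Z^2-1$ and the lemma holds with equality. So assume $r^2\le3$.

*One entry.* The variable $y=r^2-1$ satisfies $|y|\le2$ and $\mathrm E\,y^2=\mathrm E\,r^4-1\le2$. Thus $|\mathrm E\,y^p|\le2^{p-1}$ for $p\ge2$. Since also $\mathrm E\,y=0$,

$$|\mathrm E\,y^p|\le\mu_p\qquad\text{for all }p\ge0. \tag{8}$$

*All entries.* By symmetry we may take every $x_i\ge0$. With $y_i=r_i^2-1$,

$$W=\sum_ix_i^2y_i+\sum_{i\ne j}x_ix_jr_ir_j .$$

Multiply out $W^p$. A term with an odd power of some $r_i$ has mean zero, because changing the sign of $r_i$ leaves $y_i$ unchanged. In the other terms, replace each $r_i^2$ by $1+y_i$ and multiply out again. By independence,

$$\mathrm E\,W^p=\sum_{\alpha}c_\alpha\prod_{i=1}^D\mathrm E\,y^{\alpha_i},$$

a finite sum whose coefficients $c_\alpha\ge0$ depend only on $x$ and $p$. The same identity for normal entries reads $\mu_p=\sum_\alpha c_\alpha\prod_i\mu_{\alpha_i}$. Comparing the two by (8) gives $|\mathrm E\,W^p|\le\mu_p$. ∎

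## Appendix B. Proofs of Lemma 3 and Theorem 1

**Proof of Lemma 3** Take $x=(u_1-u_2)/\sqrt d$. Then $T=k\left(\|v_1-v_2\|^2/d-1\right)$ is a sum of $k$ independent copies of $W$, one for each column of $\mathbf R$. For $0\le t<\frac12$, Lemma 2 gives

$$\mathrm E\,e^{\pm tW}=\sum_{p\ge0}\frac{(\pm t)^p}{p!}\,\mathrm E\,W^p\le\sum_{p\ge0}\frac{t^p}{p!}\,\mu_p=M(t).$$

Termwise integration is valid because $W$ is bounded or distributed as $Z^2-1$, so that $\mathrm E\,e^{t|W|}<\infty$. Markov's inequality with $t=\frac{\epsilon}{2(1+\epsilon)}$ now gives

$$\mathbf{Pr}(\pm T\ge k\epsilon)\le\left(e^{-t\epsilon}M(t)\right)^k=\left((1+\epsilon)e^{-\epsilon}\right)^{k/2}=e^{-kI(\epsilon)}.\qquad∎$$

**Proof of Theorem 1** Lemma 3 and $\log(1+\epsilon)\le\epsilon-\epsilon^2/2+\epsilon^3/3$ give (4). If $k\ge k_0$, the right side of (4) is at most $2n^{-2-\gamma}$. There are fewer than $n^2/2$ pairs, so the probability that some pair fails is at most $n^{-\gamma}$.

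For normal entries, $\mathrm E\,e^{-tW}=M(-t)$ for all $t>0$. Markov's inequality with $t=\frac\epsilon{2(1-\epsilon)}$ gives $\mathbf{Pr}(T\le-k\epsilon)\le\left(e^{-t\epsilon}M(-t)\right)^k=e^{-kI(-\epsilon)}$. Together with the upper tail in Lemma 3, this proves (3). ∎

## Appendix C. Proof of Lemma 4

Put $w_i=v_i/\sqrt{m_i}$. The $k$ pairs $\sqrt k\,(w_{1,j},w_{2,j})$ are i.i.d. centered normal with unit variances and correlation $\rho$. Up to a constant, the log likelihood at $\theta\in(-1,1)$ and its derivative are

$$l(\theta)=-\frac k2\left(\log(1-\theta^2)+\frac{Q-2\theta P}{1-\theta^2}\right),\qquad
l'(\theta)=-k\,\frac{\theta^3-P\theta^2+(Q-1)\theta-P}{(1-\theta^2)^2}.$$

Almost surely $Q\pm2P=\|w_1\pm w_2\|^2>0$. Thus $l\to-\infty$ at both endpoints, and its maximizer solves (7).

The vectors $w_1+w_2$ and $w_1-w_2$ are jointly normal and uncorrelated, hence independent. Their coordinates have variances $2(1\pm\rho)/k$. Therefore

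$$Q/2+P=(1+\rho)(1+\xi),\qquad Q/2-P=(1-\rho)(1+\eta),$$

where $\xi$ and $\eta$ are independent, each an average of $k$ independent copies of $Z^2-1$. Adding and subtracting,

$$U:=Q-2=(1+\rho)\xi+(1-\rho)\eta,\qquad P-\rho=\tfrac12\left((1+\rho)\xi-(1-\rho)\eta\right). \tag{9}$$

With $z=1/(1+\theta^2)\in(0,1]$, we have $h'(\theta)=2z^2-z\in[-\frac18,1]$. If $-1<U<8$, the function $\theta+Uh(\theta)$ has positive derivative everywhere, so the real root of (7) is unique and simple.

By (9), $U/2$ is a convex combination of $\xi$ and $\eta$. Convexity of the exponential gives $\mathrm E\,e^{tkU/2}\le M(t)^k$ for all $t<\frac12$. Markov's inequality with $t=-\frac12$ and with $t=\frac25$ yields

$$\mathbf{Pr}(U\le-1)\le e^{-kI(-1/2)},\qquad\mathbf{Pr}(U\ge8)\le e^{-kI(4)}.$$

Finally, $I(-\frac12)=\frac12\log2-\frac14>0.096$ and $I(4)=2-\frac12\log5>1.19$. ∎

## Appendix D. Proof of Lemma 5

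Put $\delta=\hat\theta-\rho$ and $\lambda=(1-\rho^2)/(1+\rho^2)$. By (7) and (9),

$$\delta=L-U\left(h(\rho+\delta)-h(\rho)\right), \tag{10}$$

where

$$L:=P-\rho-h(\rho)U=\frac\lambda2\left((1-\rho)\xi-(1+\rho)\eta\right).$$

*Moments of $L$ and $U$.* From $\mathrm E\,\xi=0$, $\mathrm E\,\xi^2=2/k$ and $\mathrm E\,\xi^3=8/k^2$ we read off

$$\mathrm E\,LU=0,\qquad \mathrm E\,L^2=\frac{\lambda^2(1+\rho^2)}k,\qquad \mathrm E\,U^2=\frac{4(1+\rho^2)}k,$$

$$\mathrm E\,L^2U=\frac{4\lambda^3(1+\rho^2)}{k^2},\qquad \mathrm E\,L^3=-\frac{2\lambda^3\rho(3+\rho^2)}{k^2}.$$

The pair $(L,U)$ is an average of $k$ i.i.d. centered pairs with all moments finite. When a monomial of degree $j$ in $L,U$ is multiplied out, any term in which a sample index occurs only once has mean zero. The other terms involve at most $\lfloor j/2\rfloor$ indices, so the monomial has mean $O(k^{-\lceil j/2\rceil})$. For $j=4$, counting pairings and using $\mathrm E\,LU=0$ gives

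$$\mathrm E\,L^2U^2=\mathrm E\,L^2\;\mathrm E\,U^2+O(k^{-3}),\qquad \mathrm E\,L^3U=O(k^{-3}).$$

*Expansion of $\delta$.* Write $O_j$ for any random variable $Y$ with $(\mathrm E|Y|^q)^{1/q}=O(k^{-j/2})$ for every $q\ge1$. The even moments above show that $L$ and $U$ are $O_1$. Hölder's inequality gives $O_iO_j=O_{i+j}$.

Since $|h|\le\frac12$, (10) gives $|\delta|\le|L|+|U|$. Hence $\delta=O_1$, whichever root was chosen. Each derivative of $h$ is bounded on $\mathbb R$, so Taylor's formula lets us substitute (10) into itself, gaining one order each time. Put

$$h_1=h'(\rho)=\frac{\lambda}{1+\rho^2},\qquad h_2=\tfrac12h''(\rho).$$

We obtain $\delta=L+O_2$, then $\delta=L-h_1LU+O_3$, and after two more substitutions

$$\delta=L-h_1LU+\left(h_1^2LU^2-h_2L^2U\right)+H(L,U)+O_5, \tag{11}$$

where $H$ is a homogeneous polynomial of degree four that does not depend on $k$.

*Moments of $\delta$.* The central limit theorem for $L$, with $\delta=L+O_2$, gives the asymptotic normality. Taking expectations in (11) gives $\mathrm E\,\delta=O(k^{-2})$.

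In the square and the cube of (11), all monomials of degree at least five, and all terms containing the remainder, have mean $O(k^{-3})$. Therefore

$$\begin{aligned}
\mathrm E\,\delta^2&=\mathrm E\,L^2-2h_1\mathrm E\,L^2U+3h_1^2\mathrm E\,L^2U^2-2h_2\mathrm E\,L^3U+O(k^{-3})\\
&=\frac{\lambda^2(1+\rho^2)}k+\frac{(-8+12)\lambda^4}{k^2}+O(k^{-3}),\\[4pt]
\mathrm E\,\delta^3&=\mathrm E\,L^3-3h_1\mathrm E\,L^3U+O(k^{-3})=-\frac{2\lambda^3\rho(3+\rho^2)}{k^2}+O(k^{-3}).
\end{aligned}$$

Since $(\mathrm E\,\delta)^2=O(k^{-4})$ and $\hat a-a=\sqrt{m_1m_2}\,\delta$, these are the stated formulas.

Finally, $\sigma^2=\lambda^2(m_1m_2+a^2)\le m_1m_2+a^2$. The inequalities $(1+\rho)^2\le2(1+\rho^2)$ and $2a\le2\sqrt{m_1m_2}\le m_1+m_2$ give

$$\sigma^2\le2m_1m_2(1-\rho)^2\le\tfrac12(m_1+m_2-2a)^2.\qquad∎$$
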